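# Batch Clipping at the Price of Individual Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch clipping makes an arbitrary algorithm differentially private by running it on a batch of $s$ samples, clipping the result and adding noise. For $T$ rounds on $N$ samples, the noise is of order $s\sqrt T/N$ times the clipping constant. We reduce this to $\tilde O(\sqrt{sT/\tau}/N)$ by secretly adjusting the sampling probabilities, at the cost of a fraction $\tau$ of the sampling mass. This is the noise level of individual clipping, and we prove that it is optimal up to logarithmic factors. The mechanism uses the inner algorithm as a black box and runs in polynomial time. Its privacy guarantee needs no assumption on that algorithm or on the data.

As a consequence we obtain a polynomial-time black-box reduction from private estimation to robust estimation. An estimator of a $d$-dimensional parameter that uses $s$ samples and tolerates a fraction $\tau$ of corruptions can be made $(\varepsilon,\delta)$-DP with $\tilde O((s+\sqrt{ds/\tau})/\varepsilon)$ samples. Sample-and-aggregate needs $\tilde O(s\sqrt d/\varepsilon)$.

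## 1 Introduction

DP-SGD [2] clips the gradient of each sample separately, so its update must be a sum over samples. Van Dijk, Nguyen, Nguyen and Nguyen [1] remove this restriction with *batch clipping*. A round releases

$$[\mathcal A(\{\xi_i\}_{i\in B})]_C+\mathcal N(0,(C\sigma)^2\mathbf I),\qquad [z]_C=z/\max\{1,\|z\|/C\},\tag{1}$$

where $B$ is a random batch of $s$ out of $N$ samples. The inner algorithm $\mathcal A$ is arbitrary. It may run many steps of Adam, use batch normalization, or be a complete statistical estimator.

This generality is costly. The output of $\mathcal A$ could be dictated by a single sample. That sample moves the mean of (1) by $Cs/N$ in each round, so $T$ rounds need $\sigma\gtrsim s\sqrt T/N$ even with amplification by subsampling. If $\mathcal A$ averages $s$ centered gradients of typical norm $G$, then $C\approx G/\sqrt s$ and the noise is $G\sqrt{sT}/N$. Individual clipping needs only $G\sqrt T/N$.

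Few samples can be so influential at the same time. By Parseval's identity a typical sample moves the mean by $O(C\sqrt s/N)$, whatever $\mathcal A$ is. It is therefore natural to sample the influential ones less often. The obstacle is that the influence of a sample depends on the other samples. Replacing one sample changes the weights of others, which changes further weights, and this cascade can itself reveal the replacement. Algorithm 1 updates the weights so that the cascade stays bounded and is hidden by noise.

---

**Algorithm 1: Batch Clipping with Reweighting** (notation and parameters in Section 3)

1. $x\leftarrow 0\in\mathbb R^N$
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Choose $\mathcal A_t$ and $C_t$ as any function of $\bar U_1,\dots,\bar U_{t-1}$
4. &emsp;**repeat** $m$ times
5. &emsp;&emsp;$w_i\leftarrow e^{-x_i}$ for all $i$
6. &emsp;&emsp;Estimate the mean update $\hat U$ and the influence matrix $\hat\Gamma$ of $\mathcal A_t$ at weights $w$
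7. &emsp;&emsp;$y\leftarrow\hat U+\mathcal N(0,m\sigma^2\mathbf I)$
8. &emsp;&emsp;$x\leftarrow\big[x+h(\operatorname{diag}\hat\Gamma-\beta\mathbf 1)+\mathcal N\big(0,h(\nu^2\hat\Gamma+\eta^2\mathbf I)\big)\big]_+$
9. &emsp;Release $\bar U_t=C_t\cdot(\text{average of the } m \text{ values } y)$

---

Our contributions are as follows.

**Private Batch Clipping with Less Noise:** Algorithm 1 is $(1,\delta)$-DP with $\sigma=\tilde O(\sqrt{sT/\tau}/N)$ for every adaptive choice of inner algorithms. The batch size can be as large as $N/\mathrm{polylog}(NT/\delta)$. On every data set, the expected fraction of sampling mass removed, averaged over the run, is at most $\tau$. In the gradient example the noise becomes $\tilde O(G\sqrt{T/\tau}/N)$. This matches individual clipping at threshold $G/\sqrt\tau$, which likewise alters up to a fraction $\tau$ of the samples.

**Optimality:** Every private mechanism with the same accuracy guarantee needs $\sigma=\Omega(\sqrt{sT/\tau}/N)$.

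**From Robustness to Privacy in Polynomial Time:** Taking a robust estimator as the inner algorithm gives the last row of Table 1. When $s\ge d/\tau$, as for Gaussian mean estimation, privacy costs only a factor $\tilde O(1/\varepsilon)$ in the sample size. For $s\approx d$ and constant $\tau$ and $\varepsilon$, the sample size drops from $d^{3/2}$ to $d$. To our knowledge, no earlier polynomial-time reduction for general robust estimators improves on the factor $\sqrt d$ of sample-and-aggregate.

| Reduction | Samples, up to logarithms | Polynomial time |
|---|---|---|
| Sample-and-aggregate [7, 8] | $s\sqrt d/\varepsilon$ | yes |
| Inverse sensitivity [12, 13] | $s+d/(\tau\varepsilon)$ | not in general |
| Theorem 5.6 | $(s+\sqrt{ds/\tau})/\varepsilon$ | yes |

*Table 1: Black-box reductions from private to robust estimation in Euclidean norm. The given estimator uses $s$ samples and tolerates a fraction $\tau$ of corruptions.*

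**Outline:** Section 2 discusses related work and Section 3 specifies the algorithm. Section 4 collects the facts that we cite. Section 5 explains the analysis and states the theorems, which are proved in Appendices A to D.

## 2 Related Work

Batch clipping is analyzed in [1, 3], and the effect of the microbatch size on accuracy is measured in [4]. Much later work studies how the sampler affects privacy, for instance under shuffling [5] and random allocation [6]. These samplers do not depend on the data, so they must protect a sample that dictates the output of its batch.

Sample-and-aggregate [7, 8] is the classical way to privatize a black box. Linder, Raskhodnikova, Smith and Steinke [9] give privacy wrappers for real-valued black boxes with $N^{O(\varepsilon^{-1}\log(1/\delta))}$ queries, along with query lower bounds. Those bounds concern the value of the black box on the whole data set, whereas we estimate its mean over reweighted batches. Brown, Linder, Majid and Singhal [10] achieve polynomial time for monotone statistics.

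The link between robustness and privacy goes back to Dwork and Lei [11]. General reductions were given by Asi, Ullman and Zakynthinou [12] and by Hopkins, Kamath, Majid and Narayanan [13]. They achieve pure DP and can have a better dependence on $\varepsilon$ than ours. They are inefficient in general, although [13] gives efficient versions for certain sum-of-squares estimators.

Several ingredients of our method have precedents:

- Stable data-dependent weights are used for moment estimation in [14, 15] and for U-statistics in [16].
- Retiring samples according to their accumulated influence is the idea behind the individual filters of Feldman and Zrnic [17]. There, a sample's cost depends only on that sample and on released values, so no cascade arises.
- The diagonal of our influence matrix is a vector-valued form of the stable influences of Boolean analysis [18].
- Steering a tangent process through the noise and then integrating by parts is the technique of Bismut [19] and of Hairer and Mattingly [20]. Amplification by iteration [21] uses a related shift argument.
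- The shrinking clipping radius of Appendix D is as in [22].

## 3 Algorithmic Framework

The data set is $D=(\xi_1,\dots,\xi_N)$, and $N$ is public. The user chooses $T\ge 1$, a nominal batch size $s\ge1$, a tolerance $\tau\in[1/N,1]$ and $\delta\in(0,1/100]$. We write $p=s/N$.

**Inner Algorithm:** $\mathcal A_t$ maps any list of samples to $\mathbb R^d$ and may be randomized. For $B\subseteq[N]$, let $A_t(B)$ be the expectation over its coins of $[\mathcal A_t(\{\xi_i\}_{i\in B})]_{C_t}/C_t$. Thus $\|A_t(B)\|\le1$. We omit $t$ when the round is clear.

**Sampling:** Given weights $w\in(0,1]^N$, we draw a pair of batches $(B,B')$, independently for each index $i$, with

$$\Pr[i\in B]=\Pr[i\in B']=pw_i,\qquad \Pr[i\in B\cap B']=(pw_i)^2+\tfrac p4w_i^2.$$

This is a valid distribution for $p\le1/2$.

**Mean Update and Influence Matrix:** Let $\Delta_iA(B)=A(B\cup\{i\})-A(B\setminus\{i\})$. Define

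$$U(w)=\mathbb E\,A(B),\qquad \Gamma_{ij}(w)=\tfrac p4\,w_iw_j\,\mathbb E\langle\Delta_iA(B),\Delta_jA(B')\rangle.\tag{2}$$

Lemma A.1 shows that $\Gamma$ is positive semidefinite. Line 6 replaces both expectations by averages over $M$ independent pairs, with fresh coins for every call. It then projects the matrix estimate onto the symmetric positive semidefinite matrices in Frobenius norm.

**Weight Update:** In line 8, $[\cdot]_+$ is the coordinatewise positive part. The term $\operatorname{diag}\hat\Gamma$ lowers the weights of influential samples, and $-\beta\mathbf 1$ lets weights recover. The noise with covariance proportional to $\hat\Gamma$ acts in the directions to which the inner algorithm is sensitive. The weights are never released.

**Parameters:** Let $L=\lceil c\ln(NT/\delta)\rceil$ for a sufficiently large universal constant $c$. We require $s\le N/L^8$ and set

$$\sigma=\frac{L^6}{N}\sqrt{\frac{sT}{\tau}},\qquad m=N^2L^4,\qquad K=mT,\qquad \beta=\frac1{\tau N},\qquad h=\frac{\tau N}{K},$$

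$$\nu^2=L^{-3},\qquad \eta^2=\frac{\delta}{64N},\qquad M=\left\lceil\Big(\frac{64KN}{\eta^2\delta}\Big)^2\right\rceil .$$

We call one pass through lines 5–8 a *step*, so there are $K$ steps. We will use

$$\beta hK=1,\qquad hK\le N,\qquad h\le \frac1{NL^4},\qquad hm\sigma^2=pL^{12},\qquad m\sigma^2\ge1.\tag{3}$$

**Some Remarks:** The algorithm makes $O(KMN)=\mathrm{poly}(N,T,1/\delta)$ calls to the inner algorithms. Its remaining work is polynomial in $N,T,1/\delta$ and $d$, in the usual model with real arithmetic and Gaussian sampling. We have not optimized the polynomials or the powers of $L$.

## 4 Background

Two data sets are neighbors if they differ in one position. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and events $E$. We use three known facts.

**Subsampling [23].** Running a $(1,\delta)$-DP mechanism on $N$ out of $n$ samples, chosen uniformly without replacement, is $(\ln(1+(e-1)N/n),\delta)$-DP. In particular it is $(\varepsilon,\delta)$-DP when $n\ge2N/\varepsilon$.

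**Distance between Gaussians [24].** If $\Sigma,\Sigma'\succeq\kappa\mathbf I$, then

$$\mathrm{TV}\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big)\le\frac{\|\mu-\mu'\|}{\sqrt\kappa}+\frac{2\|\Sigma-\Sigma'\|_F}{\kappa}.\tag{4}$$

**Martingale moments [25].** For a real random variable write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. Let $Z=\sum_k\langle a_k,g_k\rangle$, where $a_k$ is determined by the past and $g_k$ is a standard Gaussian vector independent of the past. For $r\ge1$ the Burkholder–Davis–Gundy inequality gives

$$\|Z\|_{2r}\le2\sqrt{2r}\,\Big\|\sum_k\|a_k\|^2\Big\|_r^{1/2}.\tag{5}$$

## 5 DP Analysis

Suppose that $D$ and $D'$ differ in sample $j$. We fade this sample out by raising the initial value of $x_j$ from $0$ to $L$. At the end of this path its content no longer matters. It remains to show that the distribution of the output changes slowly along the path.

A small change of $x_j$ develops into a perturbation $v$ of the whole vector $x$. This perturbation has two effects:

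1. It changes the explicit weights in the influences. This part of the update is gradient descent on a convex function of $x$, so it contracts $\|v\|$.
2. It changes the distribution of the batches. The squared size of this effect is at most $4p\,v^{\mathsf T}\Gamma v$, and the same quantity bounds the squared change of $U$.

The noise in line 8 has covariance proportional to $\Gamma$. In the analysis we can therefore shift this noise to add a damping term $-\lambda\Gamma v$. When $p\ll\lambda\ll\nu^2$, the damping dominates the second effect and the shift costs little privacy.

We first formalize the accuracy guarantee and the notion of robustness.

**Definition 5.1.** A mechanism is *$(\tau,\sigma)$-accurate* at batch size $s$ if the following holds for every data set and every adaptive choice of $(\mathcal A_t,C_t)$. There are random weight vectors $w_{t,1},\dots,w_{t,m}\in[0,1]^N$ and independent standard Gaussian vectors $\zeta_1,\dots,\zeta_T$, jointly distributed with the outputs, such that with probability at least $1-\delta$

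$$\bar U_t=C_t\Big(\frac1m\sum_{k=1}^mU_t(w_{t,k})+\sigma\zeta_t\Big)\quad\text{for all }t,\tag{6}$$

and such that

$$\mathbb E\,\frac1{Tm}\sum_{t,k}\frac{\|\mathbf 1-w_{t,k}\|_1}{N}\le\tau.\tag{7}$$

**Definition 5.2.** Fix a norm $\|\cdot\|_*$ on $\mathbb R^d$. Let $\mathcal E$ be a possibly randomized estimator on multisets of $s$ samples. A multiset $Z$ is *good* for $\theta$ if

$$\Pr\big[\|\mathcal E(Z')-\theta\|_*\le\alpha\big]\ge0.99$$

for every $Z'$ obtained by replacing at most $\tau s$ elements of $Z$. We call $\mathcal E$ *$(s,\tau,\alpha)$-robust* for $(P,\theta)$ if $Z\sim P^s$ is good with probability at least $0.999$. The *width* of the norm is

$$\omega=\Big(\max_{z\ne0}\frac{\|z\|}{\|z\|_*}\Big)\cdot\mathbb E\|\zeta\|_*,\qquad\zeta\sim\mathcal N(0,\mathbf I).$$

The Euclidean norm has $\omega\le\sqrt d$. The $\ell_\infty$ norm and the spectral norm on square matrices with $d$ entries have $\omega=\tilde O(\sqrt d)$.

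**Theorem 5.3 (Privacy).** With the parameters of Section 3, Algorithm 1 is $(1,\delta)$-DP for every adaptive choice of inner algorithms and clipping constants.

**Theorem 5.4 (Accuracy).** With the same parameters, Algorithm 1 is $(\tau,\sigma)$-accurate at batch size $s$, where $\sigma=L^6\sqrt{sT/\tau}/N$.

For $\varepsilon<1$ we run the algorithm on a random subset of $\lfloor\varepsilon N/2\rfloor$ samples. This gives $(\varepsilon,\delta)$-DP with $\sigma=\tilde O(\sqrt{sT/\tau}/(\varepsilon N))$ for $s\le\varepsilon N/\mathrm{polylog}(NT/\delta)$. The weights then refer to that subset.

**Theorem 5.5 (Optimality).** Let $1/s\le\tau\le1/21$, $s\le N\le d$ and $\delta\le1/100$. Every $(1,\delta)$-DP mechanism that is $(\tau,\sigma)$-accurate at batch size $s$ has

$$\sigma\ge\frac1{30N}\sqrt{\frac{sT}{\tau}}.$$

**Theorem 5.6 (Robustness implies privacy, efficiently).** Let $\varepsilon\in(0,1]$, $\delta\in(0,1/100]$, $1/s\le\tau\le1$ and $R\ge2\alpha$. Put $J=\lceil\log_2(R/\alpha)\rceil$. There is an algorithm with black-box access to $\mathcal E$ and to $\|\cdot\|_*$ that uses

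$$n=O\left(\frac{s+\omega\sqrt{s/\tau}}{\varepsilon}\cdot J^2\log^8\frac{s\omega J}{\delta}\right)$$

samples and $\mathrm{poly}(n,d,1/\delta)$ time and calls, with the following properties.

1. It is $(\varepsilon,\delta)$-DP for every $\mathcal E$.
2. If $\mathcal E$ is $(s,\tau,\alpha)$-robust for $(P,\theta)$ and $\|\theta\|_*\le R$, then on $n$ independent samples from $P$ its output satisfies $\|\hat\theta-\theta\|_*\le3\alpha$ with probability at least $0.9$.

## 6 Conclusion

If a small fraction of the sampling mass may be removed, batch clipping of an arbitrary algorithm needs no more noise than individual clipping, up to logarithmic factors. The same mechanism turns efficient robust estimators into efficient private ones.

The result has limits. The number of calls is far too large for practical training, and the batches are sampled rather than shuffled. The effect of the reweighting on the mean update depends on the inner algorithm, which is why Theorem 5.6 assumes robustness. A version with a nearly linear number of calls remains open.

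## Appendix A: Helpful Lemmas

Fix a round, and hence a function $A$ with $\|A\|\le1$. Let $\tilde A(q)$ be its multilinear extension, that is, the mean of $A(B)$ when $B$ contains each $i$ independently with probability $q_i$. For $S\subseteq[N]$ write $\partial_S=\prod_{i\in S}\partial/\partial q_i$. For $x\ge0$ and $w_i=e^{-x_i}$, define

$$G_S(x)=(p/4)^{|S|/2}\Big(\prod_{i\in S}w_i\Big)(\partial_S\tilde A)(pw)\in\mathbb R^d .$$

Then $G_\emptyset=U$. We view $G=(G_S)_S$ as a vector in the Euclidean space $\mathcal H=(\mathbb R^d)^{2^{[N]}}$.

Let $V_i\in\mathcal H$ have components $(V_i)_S=G_{S\cup\{i\}}$ for $i\notin S$, and $(V_i)_S=0$ for $i\in S$. Let $V:\mathcal H\to\mathbb R^N$ be the matrix with rows $V_i$, and put $\ell=\operatorname{diag}\Gamma$. The objects $G$ and $V$ appear only in the analysis.

**Lemma A.1.** We have $\Gamma=VV^{\mathsf T}$ and $\sum_S2^{|S|}\|G_S\|^2\le1$. In particular $\ell_i=\sum_{S\ni i}\|G_S\|^2$ and $\sum_i\ell_i=\|V\|_F^2\le1/2$.

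**Lemma A.2.** Let $v\in\mathbb R^N$, and let a dot denote the derivative with respect to $x$ in direction $v$. Put

$$v(S)=\sum_{i\in S}v_i,\qquad a=\sum_Sv(S)^2\|G_S\|^2,\qquad b=\|V^{\mathsf T}v\|^2 .$$

Then:

1. $\|\dot U\|^2\le4pb$.
2. $\langle v,\dot\ell\rangle\le-a+4pb$.
3. $\|\dot V\|_F^2\le L(2a+8pb)+\|v\|^2/N$.
4. $\|\dot V\|_F^2\le24\|v\|^2$ and $\|\dot\ell\|\le7\|v\|$.

**Lemma A.3.** Execute lines 7 and 8 from the same $x$, once with $(U,\Gamma)$ and once with $(U',\Gamma')$, where both matrices are positive semidefinite. If $\|U-U'\|\le\gamma$ and $\|\Gamma-\Gamma'\|_F\le\gamma$, then the two results have total variation distance at most $4\gamma/\eta^2$.

### A.1 Proof of Lemma A.1

Write $q=pw$ and $B_i=1[i\in B]$. Every function $f$ of $B$ has the expansion

$$f(B)=\sum_S\partial_S\tilde f(q)\prod_{i\in S}(B_i-q_i).$$

The multilinear extension of $\Delta_iA$ is $\partial_i\tilde A$. The pairs $(B_l,B'_l)$ are independent, with covariance $pw_l^2/4$. Hence

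$$\mathbb E\langle\Delta_iA(B),\Delta_jA(B')\rangle=\sum_S\Big(\prod_{l\in S}\frac{pw_l^2}{4}\Big)\langle\partial_S\partial_i\tilde A(q),\partial_S\partial_j\tilde A(q)\rangle .$$

Terms with $i\in S$ or $j\in S$ vanish by multilinearity. Multiplying by $pw_iw_j/4$ gives $\Gamma_{ij}=\langle V_i,V_j\rangle$.

The same expansion gives Parseval's identity

$$\sum_S\Big(\prod_{i\in S}q_i(1-q_i)\Big)\|\partial_S\tilde A(q)\|^2=\mathbb E\|A(B)\|^2\le1 .$$

Since $2\cdot pw_i^2/4\le q_i(1-q_i)$, we get $\sum_S2^{|S|}\|G_S\|^2\le1$. Finally $\sum_i\ell_i=\sum_S|S|\,\|G_S\|^2\le1/2$, because $r\le2^{r-1}$ for all integers $r\ge0$. ∎

### A.2 Proof of Lemma A.2

If $j\in S$, then $\partial_S\tilde A$ does not depend on $q_j$, so $\partial G_S/\partial x_j=-G_S$. If $j\notin S$, the chain rule with $\partial q_j/\partial x_j=-pw_j$ gives $\partial G_S/\partial x_j=-2\sqrt p\,G_{S\cup\{j\}}$. Therefore

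$$\dot G=-H-2\sqrt p\,W,\qquad H_S=v(S)G_S,\qquad W=V^{\mathsf T}v .\tag{8}$$

Here $\|H\|^2=a$ and $\|W\|^2=b$.

*Part 1* follows from $H_\emptyset=0$.

*Part 2.* Differentiating $\ell_i=\sum_{S\ni i}\|G_S\|^2$ gives

$$\langle v,\dot\ell\rangle=2\langle H,\dot G\rangle\le-2a+4\sqrt{pab}\le-a+4pb .$$

*Parts 3 and 4.* We have $\|\dot V\|_F^2=\sum_S|S|\,\|\dot G_S\|^2$. By Cauchy–Schwarz and Lemma A.1, for $r\ge1$,

$$\sum_{|S|=r}\|H_S\|^2\le r2^{-r}\|v\|^2,\qquad\sum_{|S|=r}\|W_S\|^2\le(r+1)2^{-r-1}\|v\|^2 .$$

As $p\le1/4$, equation (8) gives $\sum_{|S|=r}\|\dot G_S\|^2\le4r2^{-r}\|v\|^2$. Since $\sum_rr^22^{-r}=6$, we obtain $\|\dot V\|_F^2\le24\|v\|^2$. From $\dot\ell_i=2\langle V_i,\dot V_i\rangle$ we get $\|\dot\ell\|\le2\|V\|_F\|\dot V\|_F\le7\|v\|$. This proves part 4.

For part 3, the sets with $|S|\le L$ contribute at most $L\|\dot G\|^2\le L(2a+8pb)$. The other sets contribute at most $4\|v\|^2\sum_{r>L}r^22^{-r}$, which is at most $\|v\|^2/N$ by the choice of $L$. ∎

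### A.3 Proof of Lemma A.3

Before the positive part is taken, $y$ and the new $x$ are independent Gaussians. Apply (4) to each of them. The distance is at most

$$\frac{\gamma}{\sqrt m\,\sigma}+\frac{h\gamma}{\sqrt h\,\eta}+\frac{2h\nu^2\gamma}{h\eta^2}\le\frac{4\gamma}{\eta^2}.\qquad∎$$

## Appendix B: Proof of the DP Guarantee

We prove Theorem 5.3 against an adversary who sees the values $y=(y_0,\dots,y_{K-1})$ of all steps. The released updates are functions of these values. We condition on any randomness used to choose $\mathcal A_t$ and $C_t$. The function $A$ used in step $k$ is then determined by $D$ and $y_0,\dots,y_{k-1}$. Constants in $O(\cdot)$ are universal and do not depend on $c$.

### B.1 Ideal Mechanism

The *ideal mechanism* uses the exact values (2) in line 6. By Lemma A.1 it can be written as

$$y_k=U_k+\sqrt m\,\sigma z_k,\qquad x_{k+1}=\big[x_k+h(\ell_k-\beta\mathbf 1)+\nu\sqrt h\,V_kg_k+\eta\sqrt h\,g'_k\big]_+ .\tag{9}$$

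Here $U_k,\ell_k,V_k$ are evaluated at $x_k$ for the function $A$ of step $k$. The vectors $z_k\in\mathbb R^d$, $g_k\in\mathcal H$ and $g'_k\in\mathbb R^N$ are independent standard Gaussians.

Before the projection, the estimates in line 6 are unbiased averages of $M$ independent terms. Each vector term has norm at most $1$, and each matrix term has entries of absolute value at most $1$. The projection does not increase the distance to $\Gamma$. Hence

$$\mathbb E\|\hat U-U\|\le1/\sqrt M,\qquad\mathbb E\|\hat\Gamma-\Gamma\|_F\le N/\sqrt M .$$

By Lemma A.3, a step of Algorithm 1 can be coupled with an ideal step except with probability $8N/(\eta^2\sqrt M)\le\delta/(8K)$. The two mechanisms, including their weights, are therefore within total variation distance $\delta/8$.

### B.2 Fading Out a Sample

Let $D,D'$ differ in position $j$. For $u\in[0,L]$, let $P_u$ be the law of $y$ under (9) on data set $D$, started from $x_0=ue_j$. Define $P'_u$ in the same way for $D'$. We claim that

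$$\mathrm{TV}(P_L,P'_L)\le\delta/8.\tag{10}$$

Put $\gamma=e^{2-L}$, and stop the process on $D$ the first time its $j$-th coordinate falls below $L-2$. Until then $w_j\le\gamma$, so (2) gives $\Gamma_{jj}\le\gamma^2$. The term $\ell$ and the positive part can only increase the coordinate. The term $-\beta\mathbf 1$ lowers it by at most $\beta hK=1$ in total. So stopping requires the accumulated noise in coordinate $j$ to fall below $-1$. By Kolmogorov's maximal inequality for martingales, this has probability at most

$$hK(\gamma^2+\eta^2)\le N\gamma^2+\delta/64\le\delta/16 .$$

Now compare $D$ and $D'$ at a common state with $w_j\le\gamma$.

- The values of $U$ differ by at most $2p\gamma\le\gamma$.
- Entries of $\Gamma$ in row or column $j$ have absolute value at most $p\gamma$ on both data sets.
- In every other entry, the integrands in (2) agree unless $j\in B\cup B'$. This event has probability at most $2p\gamma$.

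Hence the matrices differ by at most $\gamma$ in each entry, and by at most $N\gamma$ in Frobenius norm. By Lemma A.3, a step-by-step coupling fails before stopping with probability at most

$$\frac{4KN\gamma}{\eta^2}=\frac{256\,TN^4L^4e^{2-L}}{\delta}\le\frac{\delta}{16}.$$

This proves (10).

### B.3 Damped Tangent Process

Fix $u\in(0,L)$ and put $\lambda=L^{-7}$, so that $\lambda\ge16p$. Along a run of (9), define $v_0=e_j$ and

$$v_{k+1}=\Pi_k\big(v_k+h\dot\ell_k+\nu\sqrt h\,\dot V_kg_k-\lambda hV_kV_k^{\mathsf T}v_k\big).\tag{11}$$

Dots denote derivatives at $x_k$ in direction $v_k$. The matrix $\Pi_k$ sets to zero the coordinates in which the argument of $[\cdot]_+$ in (9) is negative. Let $a_k,b_k$ be the quantities of Lemma A.2 for $v_k$, and put

$$c_k=\frac{\lambda\sqrt h}{\nu}V_k^{\mathsf T}v_k,\qquad Z=\sum_{k<K}\Big(\langle c_k,g_k\rangle+\frac{\langle\dot U_k,z_k\rangle}{\sqrt m\,\sigma}\Big).$$

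Both $c_k$ and $\dot U_k$ are determined before the noise of step $k$ is drawn.

### B.4 Derivative of the Output Distribution

We claim that for every event $E$, the function $u\mapsto P_u(E)$ is absolutely continuous, with

$$\frac{d}{du}P_u(E)=\mathbb E_u\big[1_E(y)\,Z\big]\quad\text{for almost every }u.\tag{12}$$

Fix $y$. This fixes the function $A$ of every step, so the recursion for $x_k$ in (9) makes $x_k$ a function of $(u,g,g')$. Let $\varphi$ be the density of $\mathcal N(0,m\sigma^2\mathbf I)$. The density of $P_u$ at $y$ is $\mathbb E_{g,g'}F$, where

$$F=\prod_{k<K}\varphi(y_k-U_k).$$

The functions $U,\ell,V$ are smooth with bounded derivatives on $x\ge0$. So $F$ is bounded and locally Lipschitz in $(u,g)$, and its derivatives and the vectors $c_k$ grow at most polynomially in $g$. Because of $g'$, almost surely no coordinate of an argument of $[\cdot]_+$ is zero, and then the chain rule applies. We may therefore differentiate under the expectation and integrate by parts.

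Differentiate the recursion for $x_k$ in the direction that moves $u$ by $1$ and each $g_k$ by $-c_k$. The shift of $g_k$ contributes $-\nu\sqrt h\,V_kc_k=-\lambda hV_kV_k^{\mathsf T}v_k$. By induction, the derivative of $x_k$ in this direction is exactly $v_k$ from (11). Consequently

$$\partial_uF-\sum_k\langle c_k,\nabla_{g_k}F\rangle=F\sum_k\frac{\langle\dot U_k,y_k-U_k\rangle}{m\sigma^2}.$$

Since $c_k$ does not depend on $g_k$, Gaussian integration by parts gives

$$\mathbb E\langle c_k,\nabla_{g_k}F\rangle=\mathbb E\big[F\langle c_k,g_k\rangle\big].$$

Substituting $y_k-U_k=\sqrt m\,\sigma z_k$, we obtain $\partial_u\mathbb EF=\mathbb E[FZ]$. Integration over $u$ and over $y\in E$ gives (12). Fubini's theorem applies because of the bound (15) below, whose proof does not use (12).

### B.5 Energy Bound

Define

$$\Phi_k=\|v_k\|^2+\lambda h\sum_{l<k}b_l,$$

so that $\Phi_0=1$. We show that

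$$\|\Phi_K\|_L\le2.\tag{13}$$

Condition on everything before step $k$ and drop the index $k$. If $\Phi=0$, then $\Phi_{k+1}=0$, so assume $\Phi>0$. Put $f=\dot\ell-\lambda VV^{\mathsf T}v$. By Lemmas A.1 and A.2, each of $\|v\|^2$, $\|f\|^2$, $b$ and $\|\dot V\|_F^2$ is $O(\Phi)$. Since $\Pi$ does not increase norms, (11) gives $0\le\Phi_{k+1}\le\Phi(1+X)$, where

$$\Phi X=h\big(2\langle v,f\rangle+\lambda b\big)+2\nu\sqrt h\,\langle\dot V^{\mathsf T}v,g\rangle+2h^2\|f\|^2+2\nu^2h\|\dot Vg\|^2 .$$

The second term is a centered Gaussian with variance at most $4\nu^2h\|\dot V\|_F^2\Phi$. The Gaussian quadratic form $\|\dot Vg\|^2$ has mean $\|\dot V\|_F^2$ and $r$-norm $O(r)\|\dot V\|_F^2$. Therefore

$$\mathbb EX=\frac h\Phi\big(2\langle v,f\rangle+\lambda b+2\nu^2\|\dot V\|_F^2\big)+O(h^2),$$

$$\|X\|_4^2=O\Big(\frac{\nu^2h\|\dot V\|_F^2}{\Phi}+h^2\Big),\qquad\|X\|_{2L}=O\big(\sqrt{hL}+hL\big)\le\frac1{2L}.$$

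The last inequality uses $h\le L^{-4}$.

By Taylor's theorem, $(1+X)^L\le1+LX+\frac12L^2X^2(1+|X|)^L$. By Cauchy–Schwarz,

$$\mathbb E\big[X^2(1+|X|)^L\big]\le\|X\|_4^2\,(1+\|X\|_{2L})^L\le2\|X\|_4^2 .$$

Since $\nu^2=L^{-3}$, a coefficient of size $O(L\nu^2)$ is at most $1/L$. Hence

$$\mathbb E(1+X)^L\le1+\frac{Lh}{\Phi}\Big(2\langle v,f\rangle+\lambda b+\frac{\|\dot V\|_F^2}{L}\Big)+O(L^2h^2).\tag{14}$$

By parts 2 and 3 of Lemma A.2, the expression in parentheses is at most

$$(-2a+8pb-2\lambda b)+\lambda b+\Big(2a+8pb+\frac{\|v\|^2}{NL}\Big)=(16p-\lambda)b+\frac{\|v\|^2}{NL}\le\frac{\Phi}{NL}.$$

With $h\le1/(NL^4)$, the right side of (14) is at most $1+2h/N$. Iterating over the $K$ steps and using $hK\le N$ gives $\mathbb E\Phi_K^L\le e^2$. This proves (13).

### B.6 Final DP Guarantee

By part 1 of Lemma A.2 and by (3), the sum of the squared coefficients of $Z$ satisfies

$$\sum_k\Big(\|c_k\|^2+\frac{\|\dot U_k\|^2}{m\sigma^2}\Big)\le\Big(\frac{\lambda}{\nu^2}+\frac{4p}{\lambda hm\sigma^2}\Big)\lambda h\sum_kb_k\le(L^{-4}+4L^{-5})\Phi_K\le2L^{-4}\Phi_K .$$

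Inequalities (5) and (13) now give

$$\|Z\|_{2L}\le6L^{-3/2}.\tag{15}$$

Fix an event $E$. Put $\delta_0=\delta/8$ and $Q(u)=P_u(E)+\delta_0$. By (12), Hölder's inequality and $\delta_0^{-1/(2L)}\le e$,

$$|Q'(u)|\le6L^{-3/2}\,Q(u)^{1-1/(2L)}\le6eL^{-3/2}\,Q(u).$$

Thus $|\ln Q(L)-\ln Q(0)|\le6e/\sqrt L\le1/2$. The same bound holds for $D'$. Combining both with (10),

$$P_0(E)+\delta_0\le e^{1/2}\big(P_L(E)+\delta_0\big)\le e^{1/2}\big(P'_L(E)+2\delta_0\big)\le e\big(P'_0(E)+\delta_0\big)+e^{1/2}\delta_0 .$$

The ideal mechanism is therefore $(1,4\delta_0)$-DP. Passing to Algorithm 1 through Appendix B.1 adds at most $(1+e)\delta_0\le4\delta_0$. This proves Theorem 5.3. ∎

## Appendix C: Accuracy and Optimality

### C.1 Proof of Theorem 5.4

The ideal mechanism satisfies (6) surely, with $\zeta_t=m^{-1/2}\sum_kz_k$, where the sum runs over the steps of round $t$. By Appendix B.1 it suffices to prove (7) for the ideal mechanism.

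Let $\psi(r)=r-1+e^{-r}$ for $r\ge0$ and $\psi(r)=0$ for $r<0$. Then $\psi\ge0$, $\psi([r]_+)=\psi(r)$, and $\psi'$ is $1$-Lipschitz. Also $\psi'(x_i)=1-w_i$. Put $\Psi(x)=\sum_i\psi(x_i)$. Conditionally on the past, one step of (9) satisfies

$$\mathbb E\Psi(x_{k+1})-\Psi(x_k)\le h\sum_i(1-w_i)(\ell_i-\beta)+\frac12\sum_i\big(h^2(\ell_i-\beta)^2+h\nu^2\ell_i+h\eta^2\big).$$

We have $\ell_i\ge0$, $\sum_i\ell_i\le1/2$, $|\ell_i-\beta|\le1$ and $hN+\nu^2+N\eta^2\le1$. So the right side is at most $h-h\beta\|\mathbf 1-w\|_1$.

Sum over all steps and use $\Psi(x_0)=0$ and $\Psi\ge0$. The expected average of $\|\mathbf 1-w\|_1$ is then at most $1/\beta=\tau N$. ∎

### C.2 Proof of Theorem 5.5

Let $n_1=\lceil20\tau N\rceil$, so that $n_1\le21\tau N\le N$. Sample $i$ consists of its index and an independent uniform sign $\chi_i$. In every round take $C_t=1$ and

$$\mathcal A(B)=|B\cap[n_1]|^{-1/2}\sum_{i\in B\cap[n_1]}\chi_ie_i,$$

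with value $0$ if the intersection is empty. The norm is at most $1$, so clipping has no effect. By Jensen's inequality and $\tau s\ge1$, for $i\le n_1$,

$$\chi_i\,U(w)_i\ge\frac{pw_i}{\sqrt{1+pn_1}}\ge\frac{pw_i}{\sqrt{22\tau s}}.$$

Guess $\chi_i$ by the sign of coordinate $i$ of $\frac1T\sum_t\bar U_t$. Let $\bar w_i$ be the average weight of sample $i$ over the run. By (7), the expected number of indices with $\bar w_i<1/2$ is at most $2\tau N\le n_1/10$. For every other $i\le n_1$, the signal in that coordinate is at least $p/(2\sqrt{22\tau s})$.

Suppose that $\sigma$ is below the claimed bound. Then the averaged noise has standard deviation $\sigma/\sqrt T<p/(30\sqrt{\tau s})$, which is less than a third of this signal. The expected fraction of correct guesses among $i\le n_1$ is then at least $1-0.1-0.003-\delta>0.88$.

Under $(1,\delta)$-DP, an independent uniform sign can be guessed with probability at most $(e+\delta)/(1+e)<0.74$. This is a contradiction. ∎

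## Appendix D: Robust Estimators

We prove Theorem 5.6.

### D.1 The Reduction

Draw $N$ of the $n=\lceil2N/\varepsilon\rceil$ samples without replacement. Run Algorithm 1 on them with $J$ rounds, batch size $20s$ and tolerance $\tau'=\tau/(20000J)$. We choose $N$ so that

$$20s\le N/L^8,\qquad\tau'\ge1/N,\qquad J\sigma\omega\le0.002 .\tag{16}$$

Here $\sigma=O(L^6J\sqrt{s/\tau}/N)$ and $1/\tau\le s$. So (16) holds for some $N=O(L^8J^2(s+\omega\sqrt{s/\tau}))$ with $L=O(\log(s\omega J/\delta))$.

Let $\kappa=\max_{z\neq0}\|z\|/\|z\|_*$. Start from $\theta_1=0$ and $R_1=R$. In round $t$ the inner algorithm does the following.

1. It takes the first $s$ samples of its batch, padding with a fixed value if there are fewer.
2. It runs $\mathcal E$ on them and obtains $z$.
3. It returns $z-\theta_t$ if $\|z-\theta_t\|_*\le R_t+\alpha$, and $0$ otherwise.

We take $C_t=\kappa(R_t+\alpha)$, so clipping has no effect. After the round we set

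$$\theta_{t+1}=\theta_t+\bar U_t,\qquad R_{t+1}=R_t/2+\alpha .$$

The output is $\hat\theta=\theta_{J+1}$. Note that $R_t\ge2\alpha$ for all $t$ and that $R_{J+1}\le3\alpha$.

Privacy follows from Theorem 5.3 and subsampling. The running time follows from Section 3.

### D.2 Error Analysis

We analyze the ideal mechanism, which changes the failure probability by at most $\delta/8$. The selected data set $D$ consists of $N$ independent samples from $P$.

A batch $B$ with weights $w$ can be generated in two stages. First draw $B_0$ with all weights equal to $1$. Then delete each $i\in B_0$ with probability $1-w_i$.

Let $f_0(D)$ be the probability over $B_0$ that $|B_0|<s$ or that the first $s$ samples of $B_0$ are not good. Robustness and a Chernoff bound give $\mathbb Ef_0\le0.001+e^{-9}\le0.0012$.

Let $\rho_t$ be the average of $\|\mathbf 1-w\|_1/N$ over round $t$. Then $\mathbb E\sum_t\rho_t\le J\tau'$ by Appendix C.1, and $\mathbb E\sum_t\kappa\sigma\|\zeta_t\|_*=J\sigma\omega\le0.002$ by (16). By three applications of Markov's inequality, with probability at least $1-0.03-0.02-0.02$ we have, for all $t$,

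$$f_0\le0.04,\qquad\rho_t\le\tau/400,\qquad\kappa\sigma\|\zeta_t\|_*\le0.1 .\tag{17}$$

Fix a run that satisfies (17). We show by induction that $\|\theta_t-\theta\|_*\le R_t$. This holds for $t=1$.

The noiseless part of $\bar U_t$ is the mean output of the inner algorithm on a fresh batch, drawn with the weights of a uniformly random step of round $t$. For this batch $\mathbb E|B_0\setminus B|=20s\rho_t$, so

$$\Pr\big[|B_0\setminus B|>\tau s\big]\le20\rho_t/\tau\le0.05 .$$

The input to $\mathcal E$ contains every undeleted member of the first $s$ samples of $B_0$. Hence $\|z-\theta\|_*\le\alpha$ except with probability $0.04+0.05+0.01=0.1$.

When $\|z-\theta\|_*\le\alpha$, the inner algorithm returns $z-\theta_t$, so $\theta_t$ plus its output is within $\alpha$ of $\theta$. In every case this sum is within $2R_t+\alpha\le2.5R_t$ of $\theta$. By (17), the noise has norm $C_t\sigma\|\zeta_t\|_*\le0.15R_t$. Convexity of the norm gives

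$$\|\theta_{t+1}-\theta\|_*\le\alpha+0.25R_t+0.15R_t\le R_{t+1}.$$

Thus $\|\hat\theta-\theta\|_*\le3\alpha$ with probability at least $0.93-\delta/8\ge0.9$. ∎
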